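\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\Q}{\mathrm{Q}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cY}{\mathcal{Y}}
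\newcommand{\lb}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ls}{L^{\star}}
\newcommand{\inorm}[1]{\Vert #1\Vert_\infty}
\newcommand{\tvnorm}[1]{\Vert #1\Vert_{tv}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\textbf{Depth collapse and total stability\\ for hierarchical Gaussian kernels}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Hierarchical Gaussian kernels compose Gaussian kernels layer by layer, as in a deep
network. Christmann, Xiang, and Zhou asked whether learning with these kernels is stable
if the depth and the index sets are not fixed. We show that it is, and that the hierarchy
collapses at its second level. Every hierarchical Gaussian kernel on $\R^d$, whatever its
depth, widths, index sets, and weights, is uniformly within $\eps$ of a kernel of depth
two and width $\mathcal{O}(d\,\eps^{-2}\log(1/\eps))$. For small $\eps$ and
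$d\ge\eps^{-3}$ this width is optimal, including the logarithm.
We also determine how fast the empirical SVM approaches the population SVM in the supremum
norm \emph{simultaneously} for all these kernels, so that the whole architecture may be
chosen from the same $n$ observations. For smooth losses the optimal rate is
$(d/n)^{1/2}$. For the hinge loss, learning the kernel destroys the root-$n$ rate: the
rate is $n^{-1/3}$ up to logarithms in every fixed dimension $d\ge3$, and it is
$(d/n)^{1/4}$ if $d\le n$ grows like a power of $n$.
\end{abstract}

\noindent{\bf Key words and phrases.} Support vector machine; total stability; kernel
learning; deep kernel; infinite divisibility; sparsification.

\noindent{\bf AMS Subject Classification Numbers.} 68Q32, 62G35, 68T05, 41A46, 60E07.

\section{Introduction}\label{intro}

Support vector machines (SVMs) and related regularized methods are well understood if the
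kernel is chosen before the data are seen, see e.g.\ \citet{CZ07} and \citet{SC08}. In
practice the kernel is fitted as well. \citet{CXZ18} therefore introduced \emph{total
stability}, which controls the estimator $f_{\P,\lb,k}$ under joint changes of the
probability measure $\P$, the regularization parameter $\lb$, and the kernel $k$.
\citet{KC22} extended their supremum norm bound to all $\lb>0$ and to non-smooth losses.
A main example is given by the hierarchical Gaussian kernels of \citet{STS16}. The bound
of \citet{CXZ18} for these kernels compares two sets of weights for one architecture, and
its constant is a product over the layers. In their Section 5 they ask whether learning
is still stable when the depth and the index sets are free.

The literature on learned kernels leaves this question open. Capacity bounds for Gaussian
kernels with free variances and for radial mixtures of them are due to \citet{SBD06},
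\citet{YZ07}, and \citet{YC10}. The bounds for layered kernels of \citet{SV13},
\citet{ZZ23}, and \citet{MS26} depend on the depth. On the side of approximation,
\citet{HLZ23} showed that the reproducing kernel Hilbert space (RKHS) of a hierarchical
kernel can grow with every layer, whereas \citet{BB21} showed that fully connected ReLU
kernels of any fixed depth have essentially the RKHS of a shallow one. Comparisons of
RKHSs as sets do not tell us whether the fitted functions are close.

This paper treats the set $\cG_d$ of \emph{all} hierarchical Gaussian kernels on $\R^d$
at once, with no bound on any parameter. Theorem \ref{thm.collapse} shows that depth two
suffices to approximate every $k\in\cG_d$ uniformly within $\eps$. The width needed is
\begin{equation}\label{intro.width}
 N(d,\eps)\asymp \frac{d}{\eps^2}\log\frac1\eps ,
\end{equation}
where the upper bound holds for all $d$ and the lower bound for $d\ge\eps^{-3}$. Thus a
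single shallow architecture reproduces the predictions of all deep ones. Theorems
\ref{thm.upper} and \ref{thm.lower} concern the empirical measure $\D$ of a sample of
size $n\ge d$. They give, for fixed $\lb\in(0,1/4]$ and $r\in\N$ and for large $n$,
\begin{equation}\label{intro.rates}
 \sup_{\P}\,\E\sup_{k\in\cG_d}\inorm{f_{\D,\lb,k}-f_{\P,\lb,k}}\asymp
 \begin{cases}
  (d/n)^{1/2} & \text{for the logistic loss},\\
  n^{-1/3+o(1)} & \text{for the hinge loss and fixed } d\ge3,\\
  (d/n)^{1/4} & \text{for the hinge loss and } d\ge n^{1/r}.
 \end{cases}
\end{equation}
For a kernel fixed in advance, the rate is $n^{-1/2}$ for both losses. Corollary
\ref{cor.total} turns the upper bounds into a total stability inequality that does not
depend on the architecture, which answers the question above.

Section \ref{sec.kernels} contains the results on the kernels and Section \ref{sec.svm}
those on SVMs. Examples follow in Section \ref{sec.examples} and a discussion in Section
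\ref{sec.discussion}. The proofs are collected in the appendix.

\section{Results for hierarchical Gaussian kernels}\label{sec.kernels}

We write $\R_+:=[0,\infty)$ and $u(x,x'):=((x_j-x_j')^2)_{j\le d}\in\R_+^d$ for
$x,x'\in\R^d$. The symbol $\inorm{\cdot}$ always denotes the usual supremum norm, also
for kernels. Unless stated otherwise, $C$ and $c$ are positive absolute constants that
may change from line to line.

\begin{definition}\label{def.kernel}
A hierarchical Gaussian kernel of depth $1$ is a kernel
$k(x,x')=\exp(-\ip{w}{u(x,x')})$ with $w\in\R_+^d$. One of depth $m\ge2$ is a kernel
\[
 k=\exp\Bigl(-\sum_{i=1}^N a_i(1-k_i)\Bigr),
\]
where $N\in\N$, $a_i\ge0$, and $k_1,\dots,k_N$ have depth $m-1$. For $m=2$ we call $N$
the width. The set of all these kernels, of all depths, is denoted by $\cG_d$.
\end{definition}

This is the definition of \citet{STS16}, with the bandwidths absorbed into the weights
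and the index sets encoded by zero entries of the vectors $w$. We use two classes of
functions on $\R_+^d$:
\begin{align*}
 \cM_d&:=\Bigl\{u\mapsto\int e^{-\ip{w}{u}}\,d\mu(w):\ \mu
        \text{ is a probability measure on }\R_+^d\Bigr\},\\
 \cI_d&:=\{g\in\cM_d:\ g^t\in\cM_d\text{ for all }t>0\}.
\end{align*}
The second class consists of the Laplace transforms of infinitely divisible laws. Every
$k\in\cG_d$ has the form $k=g\circ u$ with $g\in\cI_d$, see Lemma \ref{lem.mixture}.
Related probabilistic descriptions of compositional kernels appear in \citet{DFGS17} and
\citet{LT22}.

Let $N(d,\eps)$ be the smallest $N$ such that every $k\in\cG_d$ satisfies
$\inorm{k-\tilde k}\le\eps$ for some $\tilde k\in\cG_d$ of depth two and width $N$.

\begin{theorem}[Depth collapse]\label{thm.collapse}\mbox{}
\begin{enumerate}
\item Let $d\in\N$, $\eps\in(0,1/2]$, and $g\in\cI_d$. Then there are
$N\le Cd\eps^{-2}\log(1/\eps)$, $a_1,\dots,a_N\ge0$, and $w_1,\dots,w_N\in\R_+^d$ with
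\[
 \sup_{u\in\R_+^d}\Bigl|g(u)-\exp\Bigl(-\sum_{i=1}^N
 a_i\bigl(1-e^{-\ip{w_i}{u}}\bigr)\Bigr)\Bigr|\le\eps .
\]
In particular, $N(d,\eps)\le Cd\eps^{-2}\log(1/\eps)$.
\item There is an absolute constant $\eps_0>0$ such that
$N(d,\eps)\ge c\,d\eps^{-2}\log(1/\eps)$ for all $\eps\in(0,\eps_0]$ and
$d\ge\eps^{-3}$.
\end{enumerate}
\end{theorem}

\begin{remark}\mbox{}
\begin{enumerate}
\item Kernels of depth two correspond to compound Poisson laws with finitely many jump
sizes. The weak density of compound Poisson laws among the infinitely divisible ones is
classical, see \citet[Chap.~XVII]{Fe71}. The theorem gives the optimal number of jump
sizes, uniformly over all laws on $\R_+^d$ and all arguments $u$.
\item The first part covers more than $\cG_d$. The functions $\psi$ with
$e^{-\psi}\in\cI_d$ form a convex cone. By subordination, this cone is closed under
composition with Bernstein functions that vanish at $0$, such as $\sqrt{s}$ and
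$\log(1+s)$. Hence networks with skip connections, or with Laplace or Cauchy kernels at
some nodes, collapse to the same Gaussian architecture.
\end{enumerate}
\end{remark}

\section{Results for SVMs}\label{sec.svm}

\begin{assumption}\label{ass.data}
The set $\cY\subset\R$ is closed, $\P$ is a Borel probability measure on
$\R^d\times\cY$, and $\D$ is the empirical measure of $n\ge2$ independent observations
with distribution $\P$.
\end{assumption}

\begin{assumption}\label{ass.loss}
The loss $L:\R^d\times\cY\times\R\to[0,\infty)$ is measurable. In its last argument it is
convex and Lipschitz continuous with a constant $|L|_1\in(0,\infty)$.
\end{assumption}

We use the shifted loss $\Ls(x,y,t):=L(x,y,t)-L(x,y,0)$, so that no moment condition is
needed. Write $\Ls\circ f$ for $(x,y)\mapsto\Ls(x,y,f(x))$, write $\Q h:=\int h\,d\Q$,
and put $\cR_\Q(f):=\Q(\Ls\circ f)$. If $H_k$ is the RKHS of $k$, the SVM is
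\[
 f_{\Q,\lb,k}:=\arg\min_{f\in H_k}\bigl(\cR_\Q(f)+\lb\Vert f\Vert_{H_k}^2\bigr).
\]
For continuous kernels $k_1,k_2$ with values in $[0,1]$ and for $\lb_1,\lb_2\ge\lb>0$,
the supremum norm bound of \citet[Sec.~2]{KC22} gives
\begin{equation}\label{KC}
 \inorm{f_{\Q_1,\lb_1,k_1}-f_{\Q_2,\lb_2,k_2}}\le\frac{|L|_1}{\lb}
 \Bigl(\tvnorm{\Q_1-\Q_2}+\frac{|\lb_1-\lb_2|}{\lb}
 +\frac32\inorm{k_1-k_2}^{1/2}\Bigr),
\end{equation}
where $\tvnorm{\nu}$ is the total mass of $|\nu|$. Theorem \ref{thm.collapse} and
\eqref{KC} immediately yield the following.

\begin{corollary}\label{cor.collapse}
For every $k\in\cG_d$ and $\eps\in(0,1/2]$ there is a kernel $\tilde k\in\cG_d$ of depth
two and width at most $Cd\eps^{-2}\log(1/\eps)$ such that
\[
 \inorm{f_{\Q,\lb,k}-f_{\Q,\lb,\tilde k}}\le\frac{3|L|_1}{2\lb}\sqrt{\eps}
\]
for all probability measures $\Q$, all $\lb>0$, and all losses satisfying Assumption
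\ref{ass.loss}.
\end{corollary}

Inequality \eqref{KC} does not control sampling errors, because $\tvnorm{\D-\P}=2$ if
$\P$ has no atoms. For a fixed kernel, \eqref{rep2} below gives
$\E\inorm{f_{\D,\lb,k}-f_{\P,\lb,k}}\le|L|_1/(\lb\sqrt n)$. To cover every rule that
selects the kernel and the regularization parameter from the data, we consider
\[
 S_n:=\sup_{\lb'\ge\lb}\,\sup_{k\in\cG_d}\inorm{f_{\D,\lb',k}-f_{\P,\lb',k}}
 \qquad\text{and}\qquad \Delta_n(d,\lb):=\sup_{\P}\E S_n .
\]

\begin{theorem}\label{thm.upper}
Under Assumptions \ref{ass.data} and \ref{ass.loss}, the following bounds hold for all
$\lb>0$.
\begin{enumerate}
\item $\displaystyle\Delta_n(d,\lb)\le C\,\frac{|L|_1}{\lb}\Bigl(\frac dn\Bigr)^{1/4}$.
\item $\displaystyle\Delta_n(d,\lb)\le C_d\,\frac{|L|_1}{\lb}
\Bigl(\frac{(\log n)^{2d+1}}{n}\Bigr)^{1/3}$, where $C_d$ depends only on $d$.
\item If $L$ has a derivative $L'$ in its last argument which is Lipschitz continuous
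with constant $|L'|_1$, then
$\displaystyle\Delta_n(d,\lb)\le C\,\frac{|L|_1}{\lb}\Bigl(1+\frac{|L'|_1}{\lb}\Bigr)
\Bigl(\frac dn\Bigr)^{1/2}$.
\end{enumerate}
\end{theorem}

The next result shows that each of the three exponents is attained.

\begin{theorem}\label{thm.lower}
Let $\cY=\{-1,1\}$.
\begin{enumerate}
\item Let $L(x,y,t)=\max\{0,1-yt\}$, $\lb\in(0,1/4]$, and $r\in\N$. There are $c>0$ and
$n_0$, depending only on $\lb$ and $r$, such that for all $n\ge n_0$
\[
 \Delta_n(d,\lb)\ge c\,n^{-1/3}\ \text{ if } d\ge3,\qquad
 \Delta_n(d,\lb)\ge c\,(d/n)^{1/4}\ \text{ if } n^{1/r}\le d\le n .
\]
\item Let $L(x,y,t)=\log(1+e^{-yt})$, $\lb>0$, and $d\le n$. Then
$\Delta_n(d,\lb)\ge(16\lb+2)^{-1}(d/n)^{1/2}$.
\end{enumerate}
\end{theorem}

We now state total stability for free depth and index sets.

\begin{corollary}\label{cor.total}
Let $\lb,\tau>0$. Under Assumptions \ref{ass.data} and \ref{ass.loss}, with probability
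at least $1-e^{-\tau}$,
\begin{align*}
 &\inorm{f_{\Q,\lb_1,k_1}-f_{\P,\lb_2,k_2}}\\
 &\qquad\le\Delta_n(d,\lb)+\frac{|L|_1}{\lb}\Bigl(\sqrt{\frac{2\tau}{n}}+\tvnorm{\Q-\D}
 +\frac{|\lb_1-\lb_2|}{\lb}+\frac32\inorm{k_1-k_2}^{1/2}\Bigr)
\end{align*}
holds simultaneously for all probability measures $\Q$, all $\lb_1,\lb_2\ge\lb$, and all
$k_1,k_2\in\cG_d$.
\end{corollary}

For instance, $\Q$ may be the empirical measure after $\ell$ observations have been
replaced by arbitrary outliers, so that $\tvnorm{\Q-\D}\le2\ell/n$. The two kernels may
have different architectures, and both may have been trained on the corrupted data.

\section{Examples}\label{sec.examples}

We first explain why kernels of unbounded depth must be compared as functions and not
through the Euclidean distance of their weights. The map $h(s)=e^{-2(1-s)}$ has the fixed
point $1$, and its iterates converge on $[0,1)$ to a second fixed point $s_*<1/4$.
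Applying $h$ exactly $m-1$ times to $e^{-w(x-x')^2}$ gives a kernel $k_{m,w}\in\cG_1$ of
depth $m$. Given $w>0$, we have $k_{m,w}(0,1)<1/4$ for some $m$, and then
$k_{m,w'}(0,1)>3/4$ for some $w'\in(0,w)$. So no modulus of continuity in the weights
holds for all depths.

Next we show that the hierarchy does not collapse to depth one. For an integer $M\ge2$,
give the label $1$ to the points $0,1,\dots,M$ and the label $-1$ to the point $1/M$. We
look for $f$ with $yf(x)\ge1$ at all these points. Let $\kappa(x,x')=e^{-w(x-x')^2}$ and
$k=e^{-(1-\kappa)}$. If $w$ is large, then $f=2-4\kappa(\cdot,1/M)$ is such a function,
and $\Vert f\Vert_{H_k}^2\le20e$, because $k-e^{-1}(1+\kappa)$ is a kernel. In contrast,
every such $f\in H_\kappa$ satisfies $\Vert f\Vert_{H_\kappa}^2\ge M/2$, whatever $w$ is.
Indeed, for $w\le1$ we have
$4\le(f(0)-f(1/M))^2\le2M^{-2}\Vert f\Vert^2_{H_\kappa}$, and for $w\ge1$ we have
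$M^2\le(\sum_{j=1}^Mf(j))^2\le2M\Vert f\Vert^2_{H_\kappa}$.

Finally, consider a procedure that fits the architecture, the weights, and the SVM on one
sample. \citet[Sec.~4]{STS16} refrain from a joint optimization, partly because the
statistical theory of SVMs would be lost. Suppose only that the procedure measurably
selects some $\hat k\in\cG_d$ whose minimal regularized empirical risk is at most that of
a fixed $k_0\in\cG_d$. Comparing $f_{\D,\lb,\hat k}$ with $f_{\P,\lb,k_0}$ and using
\eqref{uniformrisk} below for both functions, we get
\[
 \E\,\cR_\P(f_{\D,\lb,\hat k})\le\inf_{f\in H_{k_0}}
 \bigl(\cR_\P(f)+\lb\Vert f\Vert^2_{H_{k_0}}\bigr)
 +C\,\frac{|L|_1^2}{\lb}\sqrt{\frac dn}.
\]
No penalty on the depth or on the weights is needed for this bound.

\section{Discussion}\label{sec.discussion}

Learning with hierarchical Gaussian kernels is totally stable without any restriction on
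the architecture. The reason is that all these kernels are infinitely divisible mixtures
of Gaussian kernels of depth one. The same fact limits their power: additional layers may
save parameters or ease the optimization, but up to a given accuracy they produce no SVM
that a second layer of width linear in $d$ cannot produce. This is a property of the
construction in Definition \ref{def.kernel}. We make no such claim for models in which a
layer acts on learned functions from the preceding RKHS, as in \citet{MS26}.

Some questions remain. The proof of Theorem \ref{thm.collapse} gives no efficient
algorithm for the optimal width, and we have not determined $N(d,\eps)$ for
$d<\eps^{-3}$. For the hinge loss in fixed dimension, the logarithmic factor and the cases
$d\le2$ are open. We have not optimized the dependence on $\lb$. The lower bounds describe
the worst distribution and the worst selection rule for each $n$, and a particular
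training algorithm may be more stable.

\section{Appendix}

\subsection{Appendix A: Some tools}

The depth plays no further role, so $m$ will denote a number of points or terms. A
\emph{box} is a product of closed, possibly unbounded intervals. The variables
$\sigma_1,\sigma_2,\dots$ are independent uniform signs, and $\cN(\delta)$ denotes a
covering number. All random suprema below can be restricted to countable sets. For $S_n$
this follows from \eqref{KC}, because a kernel in $\cG_d$ depends continuously in the
supremum norm on its nonzero weights. For the function classes it follows from the
separability of $C(\R^d)$ under locally uniform convergence. We use the following standard
facts.

\begin{itemize}
\item[(T1)] \emph{Symmetrization and contraction.} We have
$\E\sup_h|(\D-\P)h|\le\frac2n\E\sup_h|\sum_i\sigma_ih(X_i,Y_i)|$. If the maps $\chi_i$
are $1$-Lipschitz with $\chi_i(0)=0$, then
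$\E\sup_{v\in V}|\sum_i\sigma_i\chi_i(v_i)|\le2\E\sup_{v\in V}|\sum_i\sigma_iv_i|$ for
bounded $V\subset\R^m$. See \citet[Lemma 2.3.1]{VW96} and \citet[Thm.~4.12]{LT91}.
\item[(T2)] \emph{Moments.} A polynomial $W$ of degree $r$ in the $\sigma_i$ satisfies
$\Vert W\Vert_p\le(p-1)^{r/2}\Vert W\Vert_2$ for $p\ge2$, see \citet[Thm.~9.21]{OD14}.
H\"older's inequality $\E|W|\ge(\E W^2)^{3/2}(\E W^4)^{-1/2}$ then gives
$\Vert W\Vert_1\ge3^{-r}\Vert W\Vert_2$. If instead $W$ is a sum of independent symmetric
$\{0,\pm1\}$-valued variables with $v:=\E W^2\ge1$, then $\E W^4\le v+3v^2$, and hence
$\E|W|\ge\sqrt v/2$.
\item[(T3)] \emph{Chaining.} Let $\alpha\in\{1,2\}$. If the increments of a finite
process $(X_t)$ are bounded by a metric in the Orlicz norm of $e^{s^\alpha}-1$, then
$\E\max_t|X_t-X_{t_0}|\le C\int_0^{\rm diam}\log^{1/\alpha}(1+\cN(\delta))\,d\delta$.
The indicators of boxes in $\R^d$ have VC dimension $2d$ and satisfy
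$\cN(\delta)\le(C/\delta)^{Cd}$ for $\delta\le1$ in $L_2(\Q)$, for every probability
measure $\Q$. See \citet[Cor.~2.2.5, Thm.~2.6.4]{VW96}.
\item[(T4)] \emph{Representer theorem.} Under Assumption \ref{ass.loss}, let $k$ be
bounded and continuous. Then there is a measurable selection $h$ of subgradients of
$L(x,y,\cdot)$ at $f_{\P,\lb,k}(x)$, with $|h|\le|L|_1$, such that for all $\Q$
\begin{align}
 f_{\P,\lb,k}&=-\frac1{2\lb}\int h(x,y)k(\cdot,x)\,d\P(x,y),\label{rep1}\\
 \Vert f_{\P,\lb,k}-f_{\Q,\lb,k}\Vert_{H_k}&\le\frac1\lb
 \Bigl\Vert\int h(x,y)k(\cdot,x)\,d(\P-\Q)(x,y)\Bigr\Vert_{H_k},\label{rep2}
\end{align}
see \citet[Thm.~7]{CVS09}.
\end{itemize}

Let $\cF$ be the union of the unit balls of the spaces $H_k$, $k\in\cG_d$. Since
$k(x,x)=1$, we have $\inorm{f}\le\Vert f\Vert_{H_k}$. The last part of the next lemma
follows the Rademacher chaos method of \citet{YC10}.

\begin{lemma}\label{lem.mixture}\mbox{}
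\begin{enumerate}
\item If $g_1,\dots,g_N\in\cM_d$ and $a_i\ge0$, then
$\exp(-\sum_ia_i(1-g_i))\in\cI_d$. Every $k\in\cG_d$ equals $g\circ u$ for some
$g\in\cI_d$.
\item Every $g\in\cM_d$ is a mixture of the indicators of the boxes $\{u:u\le t\}$,
$t\in[0,\infty]^d$. Hence $g(u(x,\cdot))$ is a mixture of indicators of boxes for each
$x\in\R^d$.
\item For $v_1,\dots,v_m\in\R^d$ we have
$\E\sup_{A\text{ box}}|\sum_i\sigma_i\one_A(v_i)|\le C\sqrt{dm}$. If all
$v_i\in\R_+^d$, then also $\E\sup_{g\in\cM_d}|\sum_i\sigma_ig(v_i)|\le C\sqrt{dm}$.
\item For $x_1,\dots,x_n\in\R^d$ we have
$\E\sup_{f\in\cF}|\sum_i\sigma_if(x_i)|\le C\sqrt{dn}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The class $\cM_d$ is closed under products and countable mixtures. So it contains
$e^{-a(1-g)}=e^{-a}\sum_ja^jg^j/j!$ and finite products of such functions. Taking a power
only rescales the $a_i$. The second claim follows by induction on the depth.

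(ii) Draw $w$ from $\mu$, draw independent standard exponential variables $\tau_j$, and
put $t_j:=\tau_j/w_j\in[0,\infty]$. Then $u\le t$ has probability
$\E e^{-\ip wu}=g(u)$.

(iii) Apply (T3) with $\alpha=2$, and then (ii).

(iv) Put $X_t:=\sum_{i\ne j}\sigma_i\sigma_j\one\{u(x_i,x_j)\le t\}$. By (i) and (ii),
\[
 \sup_{f\in\cF}\Bigl|\sum_i\sigma_if(x_i)\Bigr|^2
 =\sup_{k\in\cG_d}\sum_{i,j}\sigma_i\sigma_jk(x_i,x_j)\le n+\max_tX_t .
\]
Let $\Q$ be the empirical measure of the $n^2$ points $u(x_i,x_j)$. By (T2), the
subexponential norm of $X_t-X_{t'}$ is at most $Cn$ times the $L_2(\Q)$-distance of the
two indicators. Since $\E X_t=0$, (T3) with $\alpha=1$ gives $\E\max_tX_t\le Cdn$.
\end{proof}

\subsection{Appendix B: Proofs for results in Section \ref{sec.kernels}}

Write $\phi(w,u):=1-e^{-\ip wu}$. We will repeatedly remove a fixed fraction of the terms
of a sum $\sum_ia_i\phi(w_i,\cdot)$. This scheme is familiar from the sparsification of
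$\ell_1$-sums, see \citet{Ta90} and \citet{RR26}, and the use of a linear program with a
random objective to find a partial colouring goes back to \citet{ES18}. The analysis is
specific to our setting. It rests on the symmetry of $\phi$: as a function of $w$, the
exponential of a dual solution is again of depth two, so Lemma \ref{lem.mixture} applies
to it.

\begin{lemma}\label{lem.reduce}
There is an absolute constant $C_0$ with the following property. Let $T\ge2$ and
$\psi=\sum_{i=1}^ma_i\phi(w_i,\cdot)$, where $w_i\in\R_+^d$, $a_i>0$, and
$\sum_ia_i\le T$. Put $\rho:=C_0\sqrt{d\log(T)/m}$. Then there are $a_i'\ge0$, at most
$19m/20$ of them nonzero, such that $\psi':=\sum_ia_i'\phi(w_i,\cdot)$ satisfies
$|\psi'-\psi|\le\rho(1+\psi)$ on $\R_+^d$.
\end{lemma}

\begin{proof}
It suffices to find $s\in[-1,1]^m$ with $|s_i|=1$ for at least $m/10$ indices and
\begin{equation}\label{constraint}
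 \Bigl|\sum_is_ia_i\phi(w_i,u)\Bigr|\le\rho\,(1+\psi(u))
\end{equation}
for all $u\in\R_+^d$. Indeed, after replacing $s$ by $-s$ if necessary, at least $m/20$
coordinates equal $-1$, and we can take $a_i':=(1+s_i)a_i$. The vectors in $[-1,1]^m$
with at least $m/10$ coordinates of modulus one form a compact set. It is therefore enough
to satisfy \eqref{constraint} for all $u$ in an arbitrary finite set $U$. Suppose that
this is impossible for some $U$.

Fix $\sigma\in\{-1,1\}^m$. Let $s$ maximize $\ip\sigma s$ over all $s\in[-1,1]^m$ that
satisfy \eqref{constraint} for $u\in U$. Linear programming duality provides multipliers
$c_u^+,c_u^-\ge0$ and $\nu_i\in\R$ with
\begin{equation}\label{kkt}
 \sigma_i=a_i(y_i^+-y_i^-)+\nu_i,\qquad y_i^\pm:=\sum_{u\in U}c_u^\pm\phi(w_i,u).
\end{equation}
Here $\nu_is_i=|\nu_i|$, and $c_u^\pm=0$ unless
$\pm\sum_is_ia_i\phi(w_i,u)=\rho(1+\psi(u))$. Multiplying \eqref{kkt} by $s_i$ and
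summing gives
\begin{equation}\label{dualvalue}
 m\ge\ip\sigma s\ge\rho\sum_u(c_u^++c_u^-)(1+\psi(u))
 =\rho\sum_u(c_u^++c_u^-)+\rho\sum_ia_i(y_i^++y_i^-).
\end{equation}
In particular, $y_i^\pm\le m/\rho$ for all $i$. Call $i$ \emph{good} if
\[
 |s_i|<1,\qquad a_i(y_i^++y_i^-)\le10/\rho,\qquad a_i\le10T/m .
\]
Each condition fails for at most $m/10$ indices: the first by our supposition, the second
by \eqref{dualvalue}, and the third since $\sum_ia_i\le T$. So at least $7m/10$ indices
are good.

Let $\alpha_i$ be the smallest number $2^l/m$, $l\in\{0,1,2,\dots\}$, which is at least
$\min\{a_i,10T/m\}$. These numbers do not depend on $\sigma$ and take at most $C\log T$
values. For good $i$ we have $\nu_i=0$ and $a_i\le\alpha_i\le\max\{2a_i,1/m\}$, and hence
\begin{equation}\label{margin}
 0\le\rho\alpha_iy_i^\pm\le20,\qquad\sigma_i\,\rho\alpha_i(y_i^+-y_i^-)\ge\rho .
\end{equation}
By Lemma \ref{lem.mixture}(i), the functions
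$g_\alpha^\pm(w):=\exp(-\rho\alpha\sum_uc_u^\pm\phi(w,u))$ belong to $\cM_d$. From
\eqref{margin} and the mean value theorem we get, for good $i$,
\[
 \sigma_i\bigl(g^-_{\alpha_i}(w_i)-g^+_{\alpha_i}(w_i)\bigr)\ge\beta:=e^{-20}\rho .
\]
Let $\chi(t):=\max\{-\beta,\min\{\beta,t\}\}$. After clipping with $\chi$, a good index
contributes $\beta$ and any other index at least $-\beta$. Thus, for every $\sigma$,
\[
 \frac25\beta m\le\sum_\alpha\ \sup_{g,g'\in\cM_d}\ \sum_{i:\,\alpha_i=\alpha}
 \sigma_i\,\chi\bigl(g(w_i)-g'(w_i)\bigr).
\]
Now average over $\sigma$. By (T1), Lemma \ref{lem.mixture}(iii), and the Cauchy--Schwarz
inequality, the mean of the right hand side is at most
$C\sum_\alpha(d\,\#\{i:\alpha_i=\alpha\})^{1/2}\le C\sqrt{dm\log T}$. This is a
contradiction if $C_0$ is large enough.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm.collapse}(i)}]
It suffices to reach the error $4\eps$ for $\eps\le1/8$. Put $T:=1/\eps$.

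\emph{Step 1: bounded total weight.} Let $v:=1-g^{1/T}$ and $\psi_0:=Tv$. The bound
$(1-v)e^v\ge1-v^2$ and Bernoulli's inequality give
\[
 0\le e^{-\psi_0}-g=e^{-Tv}-(1-v)^T\le Tv^2e^{-Tv}\le1/T=\eps .
\]
As $g\in\cI_d$, we have $\psi_0=T\int\phi(w,\cdot)\,d\mu(w)$ for a probability measure
$\mu$.

\emph{Step 2: finitely many terms.} Draw $w_1,\dots,w_m$ independently from $\mu$ and let
$\psi_1:=\frac Tm\sum_i\phi(w_i,\cdot)$. Each function $w\mapsto e^{-\ip wu}$ belongs to
$\cM_d$, so (T1) and Lemma \ref{lem.mixture}(iii) give
$\E\inorm{\psi_1-\psi_0}\le CT\sqrt{d/m}$. Fix $m$ and a realization with
$\inorm{\psi_1-\psi_0}\le\eps$, and discard the terms with $w_i=0$. The total weight of
any nonnegative combination of the remaining terms then equals its supremum over
$\R_+^d$.

\emph{Step 3: reduction.} Apply Lemma \ref{lem.reduce}, with $4T$ in place of $T$, as
long as there are more than $N:=C_1d\eps^{-2}\log(4T)$ terms. The numbers of terms
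decrease geometrically. Hence, for a large absolute constant $C_1$, the errors $\rho_j$ of
the steps taken satisfy
\[
 \sum_j\rho_j\le\frac{C_0\sqrt{d\log(4T)/N}}{1-\sqrt{19/20}}\le\eps .
\]
By induction, each function $\tilde\psi$ produced in this way satisfies
$(1-\eps)(1+\psi_1)\le1+\tilde\psi\le e^\eps(1+\psi_1)$. Its total weight is therefore at
most $e^\eps(1+T)\le4T$, so the lemma can be applied again. The derivative of $e^{-s}$
with respect to $\log(1+s)$ has modulus $(1+s)e^{-s}\le1$ for $s\ge0$. Thus the final
function satisfies $\inorm{e^{-\tilde\psi}-e^{-\psi_1}}\le2\eps$, and
$\inorm{e^{-\tilde\psi}-g}\le4\eps$.
\end{proof}

The lower bound superposes complete graphs at about $\log(1/\eps)$ scales. For a single
scale it resembles the bound of order $d/\eps^2$ for cut sparsifiers of \citet{AKW14}. We
argue directly, because the vectors $w_i$ are arbitrary and one term may serve several
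scales.

\begin{proof}[\textbf{Proof of Theorem \ref{thm.collapse}(ii)}]
Restriction to a coordinate subspace shows that $N(d,\eps)$ is nondecreasing in $d$. So we
may assume that $d$ is a power of two with $d\ge\eps^{-3}/2$. Let $N:=N(d,\eps)$,
$\delta:=2e^8\eps$, and $\ell:=\lfloor\frac12\log_2(1/\eps)\rfloor$. Throughout, $\eps$
is sufficiently small. For $l=0,\dots,\ell$, split $\{1,\dots,d\}$ into $2^l$ consecutive
\emph{blocks of level} $l$, each of size $q_l:=2^{-l}d\ge\eps^{-5/2}/2$. For $M\ge2$
define
\[
 \psi_M(u):=\sum_{l=0}^\ell\ \sum_{G\text{ of level }l}\ \sum_{\{j,j'\}\subset G,\ j<j'}
 \binom{q_l}{2}^{-1}\bigl(1-e^{-M^{-l}(u_j+u_{j'})}\bigr).
\]
This is the exponent of a kernel of depth two. Hence there is
$\tilde\psi_M=\sum_{i=1}^Na_i(M)\phi(w_i(M),\cdot)$ with
$\inorm{e^{-\psi_M}-e^{-\tilde\psi_M}}\le\eps$.

\emph{Step 1: passage to weighted sets.} Let $M\to\infty$ along a sequence for which each
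$a_i(M)$ has a limit $a_i\in[0,\infty]$, and all $\log_Mw_{ij}(M)$ and
$\log_M(a_i(M)w_{ij}(M))$ have limits in $[-\infty,\infty]$. Fix a level $l$, put
$q:=q_l$, and choose $t\in(l,l+1)$ such that $-t$ is none of the latter limits. Then each
of $M^tw_{ij}(M)$ and $M^ta_i(M)w_{ij}(M)$ tends to $0$ or to $\infty$. Put
$e_i:=\{j:M^tw_{ij}(M)\to\infty\}$.

Let $S$ be contained in the union of two blocks of level $l$, and let $u_M:=M^t\one_S$.
Call the pairs of levels $0,\dots,l$ in $\psi_M$, with their weights, the \emph{target
pairs}. Then $\psi_M(u_M)$ tends to the total weight $F(S)$ of the target pairs that meet
$S$. Each coordinate lies in target pairs of total weight
$\sum_{l'\le l}2/q_{l'}\le4/q$, so $F(S)\le8$. It follows that
$\limsup|\tilde\psi_M(u_M)-F(S)|\le\delta$. In particular, all terms of
$\tilde\psi_M(u_M)$ stay bounded. If $e_i$ meets $S$, the $i$th term tends to $a_i$, which
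is thus finite. Otherwise it equals $(1+o(1))a_i(M)\ip{w_i(M)}{u_M}$, which tends to $0$
or $\infty$, and hence to $0$. Therefore
\begin{equation}\label{cover}
 |\tilde F(S)-F(S)|\le\delta,\qquad\text{where }
 \tilde F(S):=\sum_{i:\,e_i\cap S\ne\emptyset}a_i .
\end{equation}

\emph{Step 2: inside a block, the sets $e_i$ form almost a complete graph.} Fix a block
$G$ of level $l$, and call a nonempty intersection with $G$ a \emph{trace}. For
$S\subset G$, the total weight of the target traces contained in $S$ is
$J(S):=F(G)-F(G\setminus S)$. Define $\tilde J$ from $\tilde F$ in the same way. Then
$|J-\tilde J|\le2\delta$.

For $s\in\{0,\dots,4\}$, let $S$ contain each element of $G$ independently with
probability $2^{-s}$. A trace $e$ lies in $S$ with probability $(2^{-|e|})^s$. Averaging
$J-\tilde J$ and taking a linear combination over $s$, we see that the weighted sums of
\[
 \bigl(2^{-|e|}-\tfrac12\bigr)^2\bigl(2^{-|e|}-\tfrac14\bigr)^2
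\]
over the two families of traces differ by at most $C\delta$. For the target this sum is
zero. Hence the sets $e_i$ with $|e_i\cap G|\ge3$ have total weight at most $C\delta$.

All pairs in $G$ have the same total target weight $\beta$, and
$\binom q2^{-1}\le\beta\le9/q^2$. For distinct $j,j'\in G$, let $B_{jj'}$ be the total
weight of the $e_i$ with trace $\{j,j'\}$. Put $A_{jj'}:=B_{jj'}-\beta$ and $A_{jj}:=0$.
For disjoint $S,S'\subset G$, the quantity $J(S\cup S')-J(S)-J(S')$ counts the traces
that lie in $S\cup S'$ and meet both sets. Comparing it with the same quantity for
$\tilde J$ gives $|\one_S^\top A\one_{S'}|\le C\delta$. This extends to all
$S,S'\subset G$, because
$\one_S^\top A\one_{S'}=4\,\E\,\one_{S\cap R}^\top A\one_{S'\setminus R}$ for a uniformly
random $R\subset G$. So $|s^\top As'|\le C\delta$ for all sign vectors $s,s'$. If $A_j$
denotes the $j$th row and $r_j$ its sum, we obtain with (T2)
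\begin{equation}\label{rows}
 \sum_j|r_j|\le C\delta,\qquad
 \sum_j\Vert A_j\Vert_2\le3\,\E\sum_j|\ip{A_j}{\sigma}|\le C\delta .
\end{equation}

\emph{Step 3: much of the weight comes in small pieces.} Let $\theta_l:=K\delta^2/q$ with
an absolute constant $K\ge1$. Then $\theta_l\ge2\beta$. Let $h_j$ be the sum of those
$B_{jj'}$ in row $j$ that exceed $\theta_l$. These entries satisfy
$A_{jj'}^2\ge\theta_lB_{jj'}/4$, so $h_j\le4\Vert A_j\Vert_2^2/\theta_l$. Also
$h_j\le9/q+|r_j|$. Hence
\[
 h_j\le\min\Bigl\{\frac{4\Vert A_j\Vert_2^2}{\theta_l},\frac9q\Bigr\}+|r_j|
 \le\frac{6\Vert A_j\Vert_2}{\sqrt K\,\delta}+|r_j| .
\]
By \eqref{rows}, $\sum_jh_j\le1/4$ if $K$ is large and $\eps$ is small. Moreover,
$\sum_{j<j'}B_{jj'}\ge1-C\delta\ge3/4$. Consequently, the sets $e_i$ that meet $G$ and
have $a_i\le\theta_l$ carry a total weight of at least $1/2$.

\emph{Step 4: summation over blocks and levels.} Let $n_i$ be the number of blocks of
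level $l$ met by $e_i$. Step 3 gives $\sum_{i:\,a_i\le\theta_l}a_in_i\ge2^l/2$. The target
pairs have total weight below $2^{l+1}$, and each meets at most two blocks. So
\eqref{cover} yields
\[
 \sum_{i:\,n_i>0}a_in_i^2
 =\sum_{G,G'}\bigl(\tilde F(G)+\tilde F(G')-\tilde F(G\cup G')\bigr)
 \le4\cdot2^{l+1}+3\delta4^l\le9\cdot2^l,
\]
where we used $2^l\le\eps^{-1/2}$. By the Cauchy--Schwarz inequality,
$\sum_{i:\,a_i\le\theta_l}a_i\ge2^l/36$. The limits $a_i$ do not depend on $l$, and
$\theta_l=K\delta^22^l/d$ doubles from one level to the next. Therefore
\[
 2N\ge\sum_{i=1}^N\ \sum_{l:\,\theta_l\ge a_i}\frac{a_i}{\theta_l}
 \ge\sum_{l=0}^\ell\frac{2^l}{36\,\theta_l}=\frac{(\ell+1)\,d}{36K\delta^2}
 \ge c\,\frac d{\eps^2}\log\frac1\eps. \qedhere
\]
\end{proof}

\subsection{Appendix C: Proofs for results in Section \ref{sec.svm}}

Let $\cS$ be the set of functions $\int k(\cdot,x)\,d\nu(x)$, where $k\in\cG_d$ and $\nu$
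is a signed measure with $\tvnorm\nu\le1$. Entropy bounds like the next one, and the
resulting cube-root rates, are known for functions of bounded multivariate variation, see
\citet{BL19}. We give a proof for arbitrary empirical measures, based on Maurey's sampling
argument.

\begin{lemma}\label{lem.entropy}
For every sample of size $n\ge2$ and all $\delta\in(0,1]$, the covering numbers of $\cS$
in $L_2(\D)$ satisfy $\log\cN(2\delta)\le C_d\,\delta^{-1}(\log n)^{2d}\log(n/\delta)$.
\end{lemma}

\begin{proof}
Replace each coordinate of the sample points by its rank, breaking ties arbitrarily, and
let $\ell:=\lceil\log_2n\rceil+1$. A \emph{cell} is a product of dyadic subintervals of
$\{1,\dots,2^{\ell-1}\}$. Each sample point lies in $\ell^d$ cells. On the sample, each
box is a disjoint union of at most $A:=(2\ell)^d$ cells. By Lemma \ref{lem.mixture}(ii),
each $f\in\cS$ therefore agrees on the sample with a sum $\sum_Jc_J\one_J$ over the at
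most $n\ell^d$ nonempty cells, where $\sum_J|c_J|\le A$.

At most $\ell^d/\delta$ cells contain more than $\delta n$ points. Round their
coefficients towards zero to multiples of $\delta\ell^{-d}$. This changes the sum by at
most $\delta$ at each point and leaves at most $(3A\ell^d/\delta)^{\ell^d/\delta}$
possibilities. The sum over the other cells is the mean of a random function with values
$0$ or $\pm A\one_J$, whose norm is at most $A\sqrt\delta$. Some average of
$\lceil A^2/\delta\rceil$ independent copies is thus within $\delta$ of this mean, and
there are at most $(2n\ell^d+1)^{\lceil A^2/\delta\rceil}$ such averages. Multiplying the
two counts proves the claim.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm.upper}}]
Let $B:=|L|_1/(2\lb)$. For $\lb'\ge\lb$ and $k\in\cG_d$, write $f_\Q:=f_{\Q,\lb',k}$. By
\eqref{rep1}, $f_\Q$ belongs to both $B\cF$ and $B\cS$. The regularized $\Q$-risk of any
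$f\in H_k$ exceeds its minimum by at least $\lb'\Vert f-f_\Q\Vert_{H_k}^2$. Adding these
inequalities for $(\Q,f)=(\P,f_\D)$ and $(\Q,f)=(\D,f_\P)$ gives
\begin{equation}\label{basic}
 2\lb\inorm{f_\D-f_\P}^2\le(\P-\D)(\Ls\circ f_\D-\Ls\circ f_\P).
\end{equation}

(i) By (T1) and Lemma \ref{lem.mixture}(iv),
\begin{equation}\label{uniformrisk}
 \E\sup_{f\in B\cF}|\cR_\D(f)-\cR_\P(f)|\le C|L|_1B\sqrt{d/n}.
\end{equation}
Together with \eqref{basic}, this gives $\E S_n^2\le CB^2\sqrt{d/n}$.

(ii) For $r>0$, let $Z(r)$ be the supremum of $|(\D-\P)h|$ over the functions
\[
 h=\frac{\Ls\circ(Bf)-\Ls\circ(Bf')}{B|L|_1},\qquad f,f'\in\cS,\quad\inorm{f-f'}\le r .
\]
This class contains $0$ and is bounded by $\min\{r,2\}$. Its covering number in $L_2(\D)$
at radius $4\delta$ is at most the square of that in Lemma \ref{lem.entropy}. Hence (T1)
and (T3) give
\[
 \E Z(r)\le\Gamma\sqrt r\quad\text{for } r\ge1/n,\qquad\text{where }
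 \Gamma:=C_d(\log n)^{d+1/2}n^{-1/2},
\]
and we may assume $\Gamma\ge n^{-1/2}$. By \eqref{basic}, $R:=S_n/B$ satisfies
$R^2\le Z(R)$. Let $r_j:=2^j\Gamma^{2/3}$. If $r_j<R\le2r_j$, then $R\le Z(2r_j)/r_j$.
Thus $\E R\le r_0+\sum_{j\ge0}\Gamma\sqrt{2/r_j}\le C\,\Gamma^{2/3}$.

(iii) By \eqref{rep2} and the reproducing property,
\[
 S_n\le\frac1\lb\,\sup_{f\in B\cF,\ g\in\cF}\bigl|(\D-\P)\bigl((L'\circ f)\,g\bigr)\bigr| .
\]
Put $p:=(L'\circ f-L'\circ0)/|L|_1$. Then $|p|\le2$, $|g|\le1$, and
\[
 \frac{(L'\circ f)\,g}{|L|_1}=\frac{L'\circ0}{|L|_1}\,g+\frac{(p+g)^2-(p-g)^2}{4}.
\]
At each sample point, $p$ is a function of $f(x)$ that vanishes at zero and has Lipschitz
constant $|L'|_1/|L|_1$. The square is $6$-Lipschitz on $[-3,3]$. Repeated use of (T1)
and Lemma \ref{lem.mixture}(iv) bounds the mean of the supremum by
$C(|L|_1+B|L'|_1)\sqrt{d/n}$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor.total}}]
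By \eqref{KC}, replacing one observation changes $S_n$ by at most $2|L|_1/(\lb n)$. The
bounded differences inequality of \citet{McD89} shows that
$S_n\le\E S_n+\frac{|L|_1}{\lb}\sqrt{2\tau/n}$ with probability at least $1-e^{-\tau}$.
Now insert $f_{\D,\lb_2,k_2}$ between the two functions and apply \eqref{KC}.
\end{proof}

For the hinge loss, we place many points close to the kink of the loss. The kernel then
moves each point to the side of the kink on which its sampling error has the desired sign.
For even $m$, let $\cB:=\{b\in\{-1,1\}^m:b_{2j}=-b_{2j-1}\text{ for all }j\le m/2\}$.

\begin{lemma}\label{lem.hinge}
Let $L$ be the hinge loss, $\lb\in(0,1/4]$, and $K\ge1$. There is
$c_1=c_1(\lb,K)\in(0,1]$ with the following property. Let $m$ be even, let
$z_1,\dots,z_m\in\R^{d-1}$ be distinct, and let $\theta\in[0,1]$ and $\gamma\in(0,1]$.
Suppose that
\begin{itemize}
\item[(a)] for each $b\in\cB$ there is $g_b\in\cM_{d-1}$ with
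$b_i\bigl(g_b(u(z_i,0))-\theta\bigr)\ge\gamma$ for all $i$;
\item[(b)] the mean of ${\rm disc}(b):=\sup_{A\text{ box}}|\sum_ib_i\one_A(z_i)|$ over
$b\in\cB$ is at most $K\gamma m$;
\item[(c)] $d/c_1\le m\le c_1\gamma^2n$.
\end{itemize}
Then $\Delta_n(d,\lb)\ge c_1\sqrt{m/n}$.
\end{lemma}

\begin{proof}
\emph{Step 1: the kernels and the distribution.} Put $a:=1/20$ and $\eta:=\lb/(2000K)$.
On $\R\times\R^{d-1}$ let
\[
 k_b((s,z),(s',z')):=\exp\bigl(-(s-s')^2-a(1-g_b(u(z,z')))\bigr).
\]
This kernel comes from a function in $\cI_d$. By Theorem \ref{thm.collapse}(i) it is a
uniform limit of kernels in $\cG_d$, so \eqref{KC} gives
$S_n\ge\inorm{f_{\D,\lb,k_b}-f_{\P,\lb,k_b}}$ for every $b$. Let $x_i:=(0,z_i)$ and
$x_\pm:=(\pm s_0,0)$, where $e^{-s_0^2}=4/5$. With
$p:=\frac54\lb e^{a(1-\theta)}\le\frac13$, define
\[
 \P\{(x_i,1)\}:=\frac{2\eta}{3m},\qquad\P\{(x_i,-1)\}:=\frac{\eta}{3m},\qquad
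 \P\{(x_\pm,y)\}:=\frac{1-\eta}4+\frac{yp}2 .
\]

\emph{Step 2: a formula for the SVM.} The function
$f_0:=\frac p{2\lb}(k_b(\cdot,x_+)+k_b(\cdot,x_-))$ satisfies
\[
 f_0(x_i)=\exp\bigl(a(g_b(u(z_i,0))-\theta)\bigr),\qquad
 0<f_0(x_\pm)\le\tfrac58e^a\bigl(1+(4/5)^4\bigr)<0.93 .
\]
By (a), $b_i(f_0(x_i)-1)>\gamma/40$. So every $f$ with $\inorm{f-f_0}\le\gamma/40$
satisfies $|f(x_\pm)|<1$, $f(x_i)>-1$, and $b_i(f(x_i)-1)>0$. On the support of $\P$, the
loss is then differentiable at $f(x)$, with derivative $-h_b$, where
\[
 h_b:=h_0-\frac12\sum_ib_i\one_{\{(x_i,1)\}},\qquad h_0(x_i,1):=\frac12,\qquad
 h_0(x,y):=y\ \text{ otherwise}.
\]
For $\Q\in\{\P,\D\}$, let $f^b_\Q:=\frac1{2\lb}\int h_b(x,y)k_b(\cdot,x)\,d\Q(x,y)$. If
$\inorm{f^b_\Q-f_0}\le\gamma/40$, then the gradient of the convex regularized $\Q$-risk
vanishes at $f^b_\Q$, and hence $f^b_\Q=f_{\Q,\lb,k_b}$.

\emph{Step 3: the choice of $b$.} Let $\xi_i:=(\D-\P)\{(x_i,1)\}$. Let
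$b_{2j-1}=-b_{2j}$ be the sign of $\xi_{2j-1}-\xi_{2j}$, with ties broken by independent
fair coins. By symmetry, $b$ is uniformly distributed on $\cB$. Put
\[
 U:=\sum_i|\xi_i|,\qquad V:=\sum_ib_i\xi_i=\sum_j|\xi_{2j-1}-\xi_{2j}|,\qquad
 Z:=\sup_{A\text{ box}}|(\D-\P)(h_0\one_A)| ,
\]
and $\omega:=\sqrt{\eta m/n}$. If $c_1$ is small enough, then
\begin{equation}\label{moments}
 \E U^2\le\omega^2,\qquad\E V\ge\omega/4,\qquad\E Z\le C\sqrt{d/n}\le\omega/40 .
\end{equation}
The first bound follows from $\E U^2\le m\sum_i\E\xi_i^2$. The second follows from (T2),
since $n(\xi_{2j-1}-\xi_{2j})$ has variance $4\eta n/(3m)\ge1$ by (c). The third follows
from (T1), Lemma \ref{lem.mixture}(iii), and (c).

The function $h_0$ has $\P$-integral zero over $\{x_i\}\times\cY$ and integral $p$ over
$\{x_\pm\}\times\cY$. Hence $f^b_\P=f_0-\frac\eta{6\lb m}\sum_ib_ik_b(\cdot,x_i)$. By Lemma
\ref{lem.mixture}(ii),
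\[
 \inorm{f^b_\P-f_0}\le\frac{\eta\,{\rm disc}(b)}{6\lb m},\qquad
 \inorm{f^b_\D-f^b_\P}\le\frac{Z+U/2}{2\lb}.
\]
Let $\Omega$ be the event that the two right hand sides sum to at most $\gamma/40$.
Markov's inequality, (b), and \eqref{moments} show that its complement has probability at
most $\frac1{300}+\frac{20\omega}{\lb\gamma}$. By (c), this is at most $\frac1{100}$ for
small $c_1$. On $\Omega$, Step 2 applies to both $\P$ and $\D$. Since
$1-a\le k_b(x_1,x_i)\le1$, we obtain on $\Omega$
\[
 S_n\ge f^b_\P(x_1)-f^b_\D(x_1)\ge\frac1{2\lb}\Bigl(\frac{V-aU}2-Z\Bigr).
\]
As $V\le U$, the Cauchy--Schwarz inequality gives $\E(V\one_{\Omega^c})\le\omega/10$.
Therefore
\[
 \E S_n\ge\frac\omega{2\lb}\Bigl(\frac12\Bigl(\frac14-\frac1{10}-\frac1{20}\Bigr)
 -\frac1{40}\Bigr)=\frac{\sqrt\eta}{80\lb}\sqrt{\frac mn}. \qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm.lower}}]
A kernel may ignore coordinates, so $\Delta_n(d,\lb)$ is nondecreasing in $d$.

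(i) \emph{Fixed dimension.} Let $d=3$. For a large $M$, put $z_i:=(M^i,M^{-i})$ and
$w_i:=(M^{-2i-1},M^{2i-1})$. Then $\ip{w_i}{u(z_j,0)}$ equals $2/M$ for $i=j$ and is at
least $M$ otherwise. Hence $g_b:=\frac2m\sum_{i:\,b_i=1}e^{-\ip{w_i}{\cdot}}\in\cM_2$
satisfies $g_b(u(z_j,0))\to(1+b_j)/m$ as $M\to\infty$. So (a) holds with $\theta=1/m$ and
$\gamma=1/(2m)$. A box picks out an interval of indices, whence ${\rm disc}(b)\le2$, and
(b) holds with $K=4$. Let $m$ be the largest even integer with $m^3\le c_1n/4$. Then (c)
holds for large $n$, and Lemma \ref{lem.hinge} gives $\Delta_n(3,\lb)\ge c\,n^{-1/3}$.

\emph{Growing dimension.} Let $q$ be even and $1\le t\le q$. We split the coordinates of
$\R^{q+rt}$ into one group of size $q$ and $r$ groups of size $t$. For $j\le q$ and
$I=(i_1,\dots,i_r)\in\{1,\dots,t\}^r$, let $z_{j,I}$ be the $0$-$1$ vector with a one at
position $j$ of the first group and at position $i_l$ of the $l$th small group. These are
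$m:=qt^r$ points, which we enumerate in any order.

Fix $b\in\cB$. Attach independent uniform signs $\sigma_{l,i}$ to the coordinates of the
small groups, and let $\chi_I:=\prod_l\sigma_{l,i_l}$. By (T2), for all real $c_I$,
\[
 (9t)^{-r/2}\Bigl|\sum_Ic_Ib_{j,I}\Bigr|\le3^{-r}\Bigl(\sum_Ic_I^2\Bigr)^{1/2}
 \le\E\Bigl|\sum_Ic_I\chi_I\Bigr| .
\]
The Hahn--Banach theorem therefore gives functions $\varphi_j$ of these signs with
$|\varphi_j|\le1$ and $\E\varphi_j\chi_I=(9t)^{-r/2}b_{j,I}$ for all $I$. Both properties
are preserved if we pass to the part of $\varphi_j$ that is odd in each of the $r$ groups,
and we do so. Given the $\sigma_{l,i}$, attach to coordinate $j$ of the first group a
random sign with mean $\varphi_j$. All $r+1$ signs on the support of $z_{j,I}$ are
positive with probability
\[
 \E\Bigl[\frac{1+\varphi_j}2\prod_{l=1}^r\frac{1+\sigma_{l,i_l}}2\Bigr]
 =2^{-r-1}\bigl(1+(9t)^{-r/2}b_{j,I}\bigr).
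\]
Let the random vector $w$ equal $M$ at the coordinates with negative sign and $0$
elsewhere, and put $g_b:=\E e^{-\ip w\cdot}$. Then $g_b(u(z_{j,I},0))$ is within $e^{-M}$
of this probability. For large $M$, (a) thus holds with $\theta=2^{-r-1}$ and
$\gamma=2^{-r-2}(9t)^{-r/2}$. Note that $\gamma^2=\kappa_rq/m$, where
$\kappa_r:=4^{-r-2}9^{-r}$. We apply Lemma \ref{lem.mixture}(iii) separately to the points
with odd and with even numbers. This bounds the mean of ${\rm disc}(b)$ by
$C\sqrt{(r+1)qm}$, so (b) holds with $K$ depending only on $r$.

The construction uses $1+q+rt\le(r+2)q$ dimensions. Hence (c) holds if
\[
 t^r\ge(r+2)/c_1\qquad\text{and}\qquad qt^{2r}\le c_1\kappa_rn .
\]
Let $t_0$ be the least positive integer that satisfies the first condition, and put
$c_2:=\min\{(r+2)^{-1},c_1\kappa_rt_0^{-2r}\}$. Let $q$ be the largest even integer not
exceeding $c_2d$, and let $t$ be the largest integer that satisfies the second condition.
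Then $(r+2)q\le d$, and $t\ge t_0$ because $d\le n$. For large $n$ we also have
$t\le n^{1/(2r)}\le\sqrt d\le q$. By the maximality of $t$,
$m\ge2^{-r}\sqrt{c_1\kappa_rqn}$. Lemma \ref{lem.hinge} now gives
$\Delta_n(d,\lb)\ge c\,(d/n)^{1/4}$.

(ii) Let $\P$ be uniform on $\{e_1,\dots,e_d\}\times\{-1,1\}$, where the $e_j$ are the
unit vectors. Then $f_{\P,\lb,k}=0$ for all $k$. Put $W_j:=\sum_iY_i\one\{X_i=e_j\}$. We
have $L'(x,y,0)=-y/2$ and $|L'|_1=1/4$. Evaluating \eqref{rep1} for $\D$ at the origin
therefore gives
\[
 \frac1{2n}\Bigl|\sum_jW_j\,k(0,e_j)\Bigr|\le\Bigl(2\lb+\frac14\Bigr)\inorm{f_{\D,\lb,k}} .
\]
For kernels of depth one, the values $k(0,e_j)$ are arbitrary in $(0,1]$. So the supremum
of the left hand side over $k$ is at least $\sum_j|W_j|/(4n)$. By (T2), the mean of this
quantity is at least $\frac18\sqrt{d/n}$, which proves the assertion.
\end{proof}

\end{document}
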